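\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{The Value of Statistical Knowledge in Constrained Renewal Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a controller that processes $R$ independent and identically distributed tasks over renewal frames. It sees a bounded set of options for each task, and maximizes total reward minus a linear charge for violating $L$ time average constraints. The horizon $R$ is known, and regret is measured against a clairvoyant. We determine, up to logarithmic factors, how much can be lost by not knowing the task distribution. Suppose a controller that knows the distribution can keep its regret below $G$ for every horizon up to $R$ and every initial backlog, where $1\le G\le\sqrt R$. We give one learning algorithm whose regret is then $\tilde O(G^{2/(L+1)}R^{(L-1)/(2L+2)})$, with no regularity assumption on the distribution. For every $L\ge2$, a fixed system with finitely many task types shows that this is optimal in the worst case over task probabilities. With two constraints, for example, statistical knowledge can reduce regret from order $R^{1/6}$ to a constant, and the exponent $1/6$ is the largest possible. We also find the optimal tradeoff when $W$ past tasks are available as samples. The converse covers $G$ and $W$ up to constant fractions of $\sqrt R$ and $R$.
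\end{abstract}

\section{Introduction}

Consider a network that handles a stream of tasks, one per \emph{renewal frame}. Each task can be handled in several ways, which differ in duration, reward, and the resources they use. The controller wants a large reward while respecting limits on resource use per unit time. Neely \cite{neely-renewal} developed a Lyapunov framework for such systems. A main attraction of that framework, and of stochastic network optimization in general \cite{neely-book}, is that the task distribution need not be known. Where statistics are required, \cite{neely-renewal} substitutes a window of $W$ past tasks.

This paper asks what is given up by doing so. A worst case over all distributions does not answer the question. In that worst case, regret against a clairvoyant has order $\sqrt R$ over $R$ frames whether or not the distribution is known. On many distributions, however, an \emph{informed} controller has logarithmic or bounded regret. Can a \emph{learning} controller do about as well whenever this happens?

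We answer this for the formulation in \cite[Sec.~VI-A]{neely-renewal}, which has a per-frame objective and $L$ time average constraints. Options are bounded and are revealed at the start of each frame, the horizon is known, and final constraint violations are charged linearly. Let $G\ge1$ bound the informed regret for all horizons up to $R$ and all initial backlogs. Define:
\begin{equation}\label{eq:psi}
\Psi=G\left(1+\min\left[\Big(\frac{R}{G^2}\Big)^{\frac1{L+1}},\frac RW\right]\right)^{\frac{L-1}2}
\end{equation}
where $R/W=\infty$ if $W=0$. Theorem \ref{thm:upper} gives an algorithm that uses $W$ past samples, knows neither the distribution nor $G$, and has regret at most $\Psi$ times a polylogarithmic factor. It needs no Slater, nondegeneracy, density, or finite support condition. Theorem \ref{thm:lower} shows that for $L\ge2$ every learning algorithm has regret of order at least $\Psi$ on some distribution with informed regret $O(G)$. This holds for large $R$ whenever $G\le c\sqrt R$ and $W\le cR$, with $c>0$ depending only on $L$.

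Thus statistical knowledge is worth only logarithmic factors with one constraint, but can be worth a power of $R$ with two or more. For bounded informed regret and no past samples, the optimal exponent of the learning regret is $(L-1)/(2L+2)$. For $L\ge2$, past samples do not improve this exponent until there are about $R^{L/(L+1)}$ of them, and nearly $R$ are needed to close the gap.

The reason is geometric. Whether a decision is regretted depends on where the final resource totals fall. The totals for which it is regretted can form a thin tube. Over a short horizon, random fluctuations usually miss the tube. Over a long horizon, the normalized totals can concentrate inside it. An informed controller anticipates this, while a learner has made its early decisions before it can tell. On the other hand, the cost of a decision rule never decreases along rays from a certain point. The bad set therefore casts a shadow, and can be thin in at most $L-1$ directions. This yields the matching upper bound.

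Prior work on renewal systems with unknown statistics includes \cite{wei-neely}, which proves near-optimality with probability 1, and \cite{neely-fast}\cite{neely-adaptive}\cite{neely-utility}, which obtain worst-case optimal convergence and adaptation times. Finer bounds are known in online resource allocation. With finitely many types and known probabilities, regret is bounded \cite{arlotto-gurvich}\cite{bumpensanti-wang}\cite{vera-banerjee}. Bounded regret is also possible with unknown probabilities, with a constant that depends on the instance; see \cite{li-zhang}. Polylogarithmic bounds under density assumptions are in \cite{li-ye} for an unknown distribution and in \cite{jiang-ma-zhang} for a known one. These results treat specified classes of distributions. Our only hypothesis on the distribution is the performance of an informed controller, and our converse shows that the two regrets need not have the same order.

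The closest earlier algorithm is that of Besbes, Kanoria, and Kumar \cite{bkk}. It selects actions by their simulated loss in hindsight, and inherits guarantees from reference algorithms when given a simulator for the arrivals. We borrow this selection idea. Our learner has no simulator, and for much of the run its sample is far shorter than the remaining horizon. We also use the regret decomposition and the largest-weight decision rule of Vera and Banerjee \cite{vera-banerjee}, prices learned on a geometric schedule as in \cite{awy}, and a normal approximation of Zhai \cite{zhai}. Rare task types are used for lower bounds in \cite{arlotto-gurvich}\cite{bkk}.

\section{Renewal System Model}

The system runs over frames $r\in\{0,\ldots,R-1\}$, where $R\ge3$. At the start of frame $r$ the controller sees a \emph{menu} $A[r]$ and selects an option $(u[r],y[r])\in A[r]$. The scalar $u[r]$ is a reward, and $y[r]\in\mathbb R^L$ with $L\ge1$.

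Frame durations enter through $y[r]$. If an option lasts $T$ time units and uses an amount $e_l$ of resource $l$, put $y_l=e_l-c_lT$. Then $\sum_ry_l[r]\le0$ says that resource $l$ is used at rate at most $c_l$ per unit time. A deadline for the $R$ tasks is one more constraint of the same form. Define the \emph{backlog} by:
\[ Z[0]=b,\qquad Z[r+1]=Z[r]+y[r] \]
The vector $b\in\mathbb R^L$ is arbitrary. Its negative entries represent initial budgets.

\subsection{Boundedness Assumptions}

The menus are independent and identically distributed (i.i.d.) with a distribution $P$ on the nonempty compact subsets of $[-1,1]^{L+1}$. Nothing else is assumed about $P$. Throughout, $C$ and $c$ are positive constants that depend only on $L$ and may change from line to line. The Euclidean norm is $\norm{\cdot}$, and $[x]^+=\max[x,0]$.

\subsection{Optimization Objective}

Fix a nonempty compact convex set $\Lambda\subseteq[-1,1]^L$. The goal is to maximize the expectation of:
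\[ J=\sum_{r=0}^{R-1}u[r]-\max_{\lambda\in\Lambda}\lambda\cdot Z[R] \]
The \emph{standard penalty} is $\Lambda=[0,1]^L$, which charges $\sum_l[Z_l[R]]^+$. A heavier charge is obtained by scaling down the rewards.

Let $\ell_r(\lambda)=\max_{(u,y)\in A[r]}[u-\lambda\cdot y]$, and define:
\begin{equation}\label{eq:H}
H[r]=\sum_{i<r}u[i]+\min_{\lambda\in\Lambda}\Big[\sum_{i=r}^{R-1}\ell_i(\lambda)-\lambda\cdot Z[r]\Big]
\end{equation}
By the minimax theorem, $H[r]$ is the best value of $J$ for a clairvoyant who takes over at frame $r$ and may choose from the convex hull of each menu. We have $H[R]=J$ and $0\le H[r]-H[r+1]\le2(L+1)$. The \emph{regret} of an algorithm is $\expect{H[0]-J}$. As in \cite{vera-banerjee}, we bound it by adding up the expected decreases of $H[r]$.

\subsection{Informed and Learning Algorithms}

All algorithms are causal, may be randomized, and know $R$, $b$, and $\Lambda$. An \emph{informed algorithm} also knows $P$. A \emph{learning algorithm} instead receives $W\ge0$ independent past menus with distribution $P$.

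\begin{defn}
The \emph{informed regret} $G_R(P)$ is the supremum, over horizons $m\le R$ and backlogs $b\in\mathbb R^L$, of the infimum regret of informed algorithms for horizon $m$ and initial backlog $b$.
\end{defn}

\section{Learning from Past Tasks}

Let $K$ be a sufficiently large constant that depends only on $L$. Define:
\[ \alpha=1/(K\log R),\qquad \Gamma=1/\alpha^2 \]
In particular $\alpha\le1/16$. Let $\mathcal N\subseteq\Lambda$ be a set of at most $(CR^2)^L$ points that comes within distance $R^{-2}$ of every point of $\Lambda$.

\subsection{Price Rules}

For $p\in\Lambda$ and a menu $A$, let $(u^p,y^p)$ be the unique maximizer of
\begin{equation}\label{eq:rule}
u-p\cdot y-\norm y^2/(2R)
\end{equation}
over the convex hull of $A$. To \emph{use rule $p$} means to select a random option of $A$ with mean $(u^p,y^p)$. A subscript $i$ refers to the $i$th menu of a list. The first lemma shows that any list of decisions is nearly dominated by a single rule.

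\begin{lem}\label{lem:dominate}
Take $n\le R$ menus and any option $(u_i,y_i)$ from each. There is a $p\in\mathcal N$ such that for all $\lambda\in\Lambda$:
\[ \sum_{i=1}^n(u_i^p-\lambda\cdot y_i^p)\ge\sum_{i=1}^n(u_i-\lambda\cdot y_i)-C \]
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{The Cost of Committing to a Rule}

The \emph{gap} of rule $p$ on menu $i$ at price $\lambda$ is:
\[ d_i^p(\lambda)=\ell_i(\lambda)-(u_i^p-\lambda\cdot y_i^p)\in[0,2(L+1)] \]
Let $\rho_p(\lambda)$ be its expectation. Let $\overline y_p$ and $\Sigma_p$ be the mean and covariance of $y_i^p$. For $t\ge0$ and $z\in\mathbb R^L$, define:
\[ \Phi_p(t,z)=\min_{\lambda\in\Lambda}[t\rho_p(\lambda)-\lambda\cdot z] \]
Think of $z$ as the final backlog that rule $p$ would produce, and of $t$ as the number of tasks on which the clairvoyant may overrule it. An increment in $t$ then measures the cost of committing some tasks to the rule.

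\begin{lem}\label{lem:phi}
a) $\Phi_p(t,z)$ is concave and non-decreasing in $t$, and $\Phi_p(at,az)=a\Phi_p(t,z)$ for $a>0$.

b) Fix $0\le s<t$. The function $D(z)=\Phi_p(t,z)-\Phi_p(s,z)$ takes values in $[0,Ct]$, is $2\sqrt L$-Lipschitz, and is non-decreasing along every ray from the origin.
\end{lem}
\begin{IEEEproof}
$\Phi_p$ is a minimum of linear functions of $(t,z)$, with $0\le\rho_p\le C$ and $\norm\lambda\le\sqrt L$. This gives everything except the last claim. By homogeneity, $D(az)/(t-s)$ is the slope of the chord of $\Phi_p(\cdot,z)$ over $[s/a,t/a]$. By concavity, this slope is non-decreasing in $a$.
\end{IEEEproof}

\subsection{The Learning Algorithm}

The algorithm works in blocks. At the start of a block, at frame $r$, let $N=R-r$ and $j=\min[W+r,N]$. If $j<8\Gamma$, the block is a single frame with an arbitrary decision. Otherwise the block is called \emph{regular}. In that case put $m=\lfloor\alpha j\rfloor$ and $k=\lfloor\alpha m/2\rfloor$, and do the following:

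\begin{itemize}
\item (Estimation) For each $p\in\mathcal N$, use the $j$ most recent past menus to compute the empirical versions $\hat\rho_p,\hat y_p,\hat\Sigma_p$ of $\rho_p,\overline y_p,\Sigma_p$. Define $\hat\Phi_p$ from $\hat\rho_p$, and put:
\begin{align*}
\hat D_p(z)&=\hat\Phi_p((1-2\alpha)m,z)-\hat\Phi_p((1-5\alpha)m,z)\\
\hat z_p&=(m/N)Z[r]+m\hat y_p\\
\hat M_p&=m\hat\Sigma_p+\Gamma^2I
\end{align*}
\item (Rule Selection) Choose $p\in\mathcal N$ to minimize the average of $\hat D_p$ over the ellipsoid:
\[ E_p=\{z:(z-\hat z_p)^\top\hat M_p^{-1}(z-\hat z_p)\le4\} \]
\item (Execution) Use this rule on the next $k$ frames.
\end{itemize}

The selection step scales the remaining problem down to a horizon $m$ that the available samples can describe accurately.

\begin{thm}\label{thm:upper}
(Algorithm Performance) Take any $P$, $\Lambda$, $b$, and $W$ as above, and any $G\ge\max[1,G_R(P)]$. The regret of the learning algorithm is at most:
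\[ C(\log R)^{(L+9)/2}\,\Psi \]
where $\Psi$ is defined in (\ref{eq:psi}).
\end{thm}

For example, if $G_R(P)=O(R^\gamma)$ with $0\le\gamma\le1/2$, then with no past samples the regret is $\tilde O(R^{(4\gamma+L-1)/(2L+2)})$. The selection step searches $R^{O(L)}$ rules, so we do not claim that it is practical for large $L$.

The algorithm can also respect hard budgets in the following common case. Use the standard penalty with $b\le0$. Suppose every menu contains $(0,0)$, and every option has $y\ge0$ and has $u\le y_l$ whenever $y_l>0$. Run the algorithm on a virtual backlog. Replace an option by $(0,0)$ if it uses a resource whose virtual backlog is positive after that frame. Then the true backlog stays nonpositive. The options discarded because of resource $l$ have total reward at most $[Z_l[R]]^++1$, so regret grows by at most $L$.

\section{Analysis of the Learning Algorithm}

The block boundaries are deterministic. Fix a regular block. Its parameters satisfy:
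\begin{equation}\label{eq:params}
\alpha j/2\le m\le\alpha j,\qquad \alpha m\ge4,\qquad k\ge j/(8\Gamma)
\end{equation}
Define $M_p=m\Sigma_p+\Gamma^2I$ and $\norm v_p=\norm{M_p^{-1/2}v}$. Given $b'\in\mathbb R^L$, define:
\[ \overline z_p=b'+m\overline y_p,\qquad B_p(s)=\{z:\norm{z-\overline z_p}_p\le s\} \]
We will take $b'=(m/N)Z[r]$. Write $\avg_SD$ for the average of $D$ over a set $S$. We use two increments of $\Phi_p$:
\begin{align*}
D_p^+(z)&=\Phi_p((1-\alpha)m,z)-\Phi_p((1-6\alpha)m,z)\\
D_p^-(z)&=\Phi_p((1-3\alpha)m,z)-\Phi_p((1-4\alpha)m,z)
\end{align*}

\subsection{Probabilistic Estimates}

\begin{lem}\label{lem:conc}
For $n\le R$ i.i.d. menus, with probability at least $1-R^{-2}$ the following hold for all $p\in\mathcal N$.

a) For all $\lambda\in\Lambda$:
\[ \Big|\sum_{i=1}^nd_i^p(\lambda)-n\rho_p(\lambda)\Big|\le\alpha n\rho_p(\lambda)+\Gamma \]
The same holds for the gaps of the random options that implement rule $p$.

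b) If $n\le8\alpha m$, then $\norm{\sum_i(y_i^p-\overline y_p)}_p\le1/4$.

c) If $n\ge m/\alpha$, then the estimates from these menus satisfy $\norm{m(\hat y_p-\overline y_p)}_p\le1/4$ and $M_p/2\preceq\hat M_p\preceq2M_p$.
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We also use the following theorem of Zhai \cite{zhai}. A sum of $n$ i.i.d. centered vectors in $\mathbb R^L$, each of norm at most $\beta$, can be coupled with a centered Gaussian of the same covariance so that their root mean square distance is at most $5\sqrt L\beta(1+\log n)$.

Let $S_n$ be a sum of $n\le R$ independent copies of $y_i^p-\overline y_p$, and let $0\le a\le1$ and $0\le\tau\le\Gamma$. Let $X$ be a centered Gaussian with covariance $a^2n\Sigma_p+\tau^2I$. Adding an independent Gaussian with covariance $\tau^2I$ to Zhai's coupling, and using Lemma \ref{lem:phi}b, gives for every $z$:
\begin{equation}\label{eq:clt}
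\left|\expect{D_p^\pm(z+aS_n)}-\expect{D_p^\pm(z+X)}\right|\le C\Gamma
\end{equation}

\subsection{An Informed Algorithm Yields a Good Rule}

Put $g=G+\Gamma$. The next lemma is the only place where the hypothesis on $G_R(P)$ is used.

\begin{lem}\label{lem:extract}
For every $b'\in\mathbb R^L$ there is a $p\in\mathcal N$ with $\avg_{B_p(4)}D_p^+\le Cg$.
\end{lem}
\begin{IEEEproof}
Take an informed algorithm for horizon $m$ and initial backlog $b'$ whose regret is at most $2G$. Split its run into the first $m_1=\lceil7\alpha m\rceil\le8\alpha m$ frames and the last $m_2=m-m_1$ frames. Since $H[0]-J\ge0$, Markov's inequality shows that its conditional expectation given the first part is at most $4G$ with probability at least $1/2$. Fix a history of the first part for which this holds and Lemma \ref{lem:conc}a,b also hold. Let $p$ be the rule that Lemma \ref{lem:dominate} gives for the decisions in that history. All expectations in this proof are conditional on the history.

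Define $U=\sum_iu_i^p$ and $z=b'+\sum_iy_i^p$, with sums over all $m$ frames. Then:
\begin{equation}\label{eq:split}
\sum_i\ell_i(\lambda)-\lambda\cdot b'=U-\lambda\cdot z+\sum_id_i^p(\lambda)
\end{equation}
Suppose Lemma \ref{lem:conc}a holds on the second part too. By (\ref{eq:split}):
\[ H[0]\ge U+\Phi_p((1-\alpha)m,z)-2\Gamma \]
In $H[m_1]$, the terms for the first part are those of the decisions actually made. Bounding them by Lemma \ref{lem:dominate} leaves only the gaps of the second part, so:
\[ J\le H[m_1]\le U+\Phi_p((1+\alpha)m_2,z)+\Gamma+C \]
Since $(1+\alpha)m_2\le(1-6\alpha)m$, we get $H[0]-J\ge D_p^+(z)-C\Gamma$. The exceptional event has probability at most $R^{-2}$, and $D_p^+\le CR$. Hence $\expect{D_p^+(z)}\le Cg$.

By Lemma \ref{lem:conc}b, $z=\overline z_p+v+S_{m_2}$, where $v$ is fixed and $\norm v_p\le1/4$. By (\ref{eq:clt}), we may replace $S_{m_2}$ with a Gaussian of covariance $m_2\Sigma_p+\Gamma^2I$. This covariance lies between $M_p/2$ and $M_p$. The resulting density of $z$ is therefore at least $c/\mathrm{vol}(B_p(4))$ on $B_p(4)$. Since $D_p^+\ge0$, the result follows.
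\end{IEEEproof}

\subsection{Passing to a Longer Horizon}

Lemma \ref{lem:extract} controls an average over the fluctuations of a horizon of $m$ frames. After scaling, the fluctuations of the true remaining horizon are smaller by the factor $\sqrt{m/N}$. We must bound how much the average can grow on a smaller ball.

\begin{lem}\label{lem:shadow}
(Shadow Bound) Let $D:\mathbb R^L\to[0,\infty)$ be $\kappa$-Lipschitz and non-decreasing along all rays from some point $o$. Let $a(s)$ be its average over the ball of radius $s$ centered at the origin. If $a(1)\le Cg$, then for $0<s\le1/2$:
\[ a(s)\le Cg\min\left[s^{1-L},\,(1+\kappa/g)^{(L-1)/L}\right] \]
\end{lem}
\begin{IEEEproof}
Use polar coordinates about $o$. On the ray with direction $\omega$, the integrand $D(o+t\omega)t^{L-1}$ is non-decreasing in $t$. If the ray meets the ball of radius $s$, it does so in an interval of length at most $2s$. The interval of length $1/2$ that follows lies in the unit ball. So the integral of $D$ over the small ball is at most $4s$ times its integral over the unit ball. That is, $a(s)\le4s^{1-L}a(1)$, which is the first bound.

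Put $s_0=\frac12(1+\kappa/g)^{-1/L}$. For $s\ge s_0$, the second bound follows from the first. For $s<s_0$, it follows from $a(s)\le a(s_0)+\kappa s_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Fix a regular block that starts at frame $r$, and set $b'=(m/N)Z[r]$. We apply Lemma \ref{lem:conc} to its $j$ samples, to its $k$ frames, and to all $N$ remaining frames. The failure events add at most $C$ to the expected decrease of $H$ over the block.

\emph{Step 1: The selected rule is good on average.} Suppose Lemma \ref{lem:conc} holds for the samples. Part (a) gives, for $t\le m$ and all $p$ and $z$:
\[ \Phi_p((1-\alpha)t,z)-\Gamma\le\hat\Phi_p(t,z)\le\Phi_p((1+\alpha)t,z)+\Gamma \]
It follows that:
\begin{equation}\label{eq:sandwich}
D_p^--2\Gamma\le\hat D_p\le D_p^++2\Gamma
\end{equation}
Part (c) gives $B_p(1)\subseteq E_p\subseteq B_p(4)$, so the volumes of these three sets differ by at most a factor $4^L$. These facts and Lemma \ref{lem:extract} hold for all $b'$ at once. Thus it does not matter that $Z[r]$ depends on the samples.

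The functions $D_p^\pm$ and $\hat D_p$ are nonnegative. By (\ref{eq:sandwich}), the rule of Lemma \ref{lem:extract} has $\avg_{E_p}\hat D_p\le Cg$, and hence so does the selected rule. From now on $p$ is the selected rule. Using (\ref{eq:sandwich}) again:
\begin{equation}\label{eq:good}
\avg_{B_p(1)}D_p^-\le Cg
\end{equation}

\emph{Step 2: The loss over the block.} Condition on the past, which fixes $p$ and $Z[r]$. Define:
\[ \psi(s)=\min_{\lambda\in\Lambda}\Big[\sum_{i\ge r}\ell_i(\lambda)-\lambda\cdot Z[r]-s\rho_p(\lambda)\Big] \]
This function is concave and non-increasing. By Lemma \ref{lem:conc}a, the gaps of the $k$ implemented options sum to at most $2k\rho_p(\lambda)+\Gamma$ for all $\lambda$. Using (\ref{eq:H}), then concavity and $2k\le\alpha m$, gives:
\begin{align*}
H[r]-H[r+k]&\le\Gamma+\psi(0)-\psi(2k)\\
&\le\Gamma+\frac mN[\psi(0)-\psi(\alpha N)]
\end{align*}
Put $z=Z[r]+\sum_{i\ge r}y_i^p$. Decompose the $N$ remaining frames as in (\ref{eq:split}) and apply Lemma \ref{lem:conc}a. This bounds $\psi(0)-\psi(\alpha N)$ by:
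\[ \Phi_p((1+\alpha)N,z)-\Phi_p((1-2\alpha)N,z)+2\Gamma \]
Let $z'=(m/N)z$. By homogeneity, $m/N$ times this increment is the increment of $\Phi_p(\cdot,z')$ over $[(1-2\alpha)m,(1+\alpha)m]$. By concavity, that is at most $3D_p^-(z')$. Therefore:
\begin{equation}\label{eq:block}
H[r]-H[r+k]\le3\Gamma+3D_p^-(z')
\end{equation}

\emph{Step 3: Averaging over the future.} We have $z'=\overline z_p+(m/N)S_N$. Put $\eta=\sqrt{m/N}\le\sqrt\alpha$ and $D(x)=D_p^-(\overline z_p+M_p^{1/2}x)$. By (\ref{eq:clt}) with $a=m/N$ and $\tau=\eta\Gamma$:
\[ \expect{D_p^-(z')}\le C\Gamma+\expect{D(\eta X)} \]
where $X$ is a standard Gaussian in $\mathbb R^L$. By Lemma \ref{lem:phi}b and (\ref{eq:good}), $D$ satisfies the hypotheses of Lemma \ref{lem:shadow} with $\kappa\le C(\sqrt m+\Gamma)$.

The vector $X$ is distributed as $Y$ times an independent uniform point of the unit ball, where $Y\ge0$ and $Y^2$ is chi-squared with $L+2$ degrees of freedom. So $\expect{D(\eta X)}=\expect{a(\eta Y)}$, with $a(\cdot)$ as in Lemma \ref{lem:shadow}. For large $K$, the event $\eta Y>1/2$ has probability at most $R^{-2}$, and it contributes at most $C$. Also $\expect{Y^{1-L}}\le C$. Lemma \ref{lem:shadow} and (\ref{eq:block}) now bound the expected decrease of $H$ over the block by:
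\begin{equation}\label{eq:blockfinal}
Cg\,\min\left[N/m,\;1+(m/g^2)^{1/L}\right]^{(L-1)/2}
\end{equation}

\emph{Step 4: Summing over blocks.} A weighted geometric mean, with weights $1/(L+1)$ and $L/(L+1)$, shows:
\[ \min[R/m,(m/G^2)^{1/L}]\le(R/G^2)^{1/(L+1)} \]
By (\ref{eq:params}), we also have $N/m\le(2/\alpha)(1+R/W)$. Since $G\le g\le2\Gamma G$, the bound (\ref{eq:blockfinal}) is at most $C\Gamma\alpha^{-(L-1)/2}\Psi$.

A regular block with $j=W+r$ multiplies $W+r$ by at least $1+1/(8\Gamma)$. One with $j=N$ multiplies $N$ by at most $1-1/(8\Gamma)$. Since $1\le j\le R$, there are at most $C\Gamma\log R$ regular blocks. The other blocks contain at most $C\Gamma$ frames in total, and each such frame costs at most $C$. The regret is thus at most $C\Gamma^2\alpha^{-(L-1)/2}\Psi\log R$, which is the stated bound.
\end{IEEEproof}

\section{A Matching Converse}

\begin{thm}\label{thm:lower}
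(Converse) For every $L\ge2$ there is a system with the standard penalty and finitely many finite menus that has the following property. Let $R\ge C$, $1\le G\le c\sqrt R$, and $0\le W\le cR$. There are two distributions $P_+$ and $P_-$ on these menus, depending on $R$, $G$, and $W$, such that:

a) Under each, an informed algorithm has regret at most $CG$ for every horizon and every initial backlog.

b) With horizon $R$, initial backlog $0$, and $W$ past samples, every learning algorithm has regret at least $c\Psi$ under one of them.
\end{thm}

Part (b) holds even if the learner is told the two candidate distributions.

\subsection{The System}

We describe the system for $\Lambda=[-1,1]^L$, so that the charge is $\norm{Z[R]}_1$. To obtain the standard penalty, replace each option $(u,y)$ by $(u+\sum_ly_l,\,2y)/(6L)$, and $b$ by $2b/(6L)$. This puts all the options below in $[-1,1]^{L+1}$. It changes $J$ to $(J-\sum_lb_l)/(6L)$, so it only rescales regrets.

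A task is a triple $(\xi,\zeta,\chi)$ with $\xi\in\{-1,1\}^{L-1}$, $\zeta\in\{-1,0,1\}$, and $\chi\in\{0,1\}$. The controller chooses $s\in\{0\}\cup\{-1,1\}^L$ and $w\in\{-1,1\}$, and obtains:
\[ u=-\norm s_\infty,\qquad y=(\xi,\zeta)+s+\chi w\,\mathbf e_L \]
where $\mathbf e_L$ is the last unit vector. So the task disturbs the backlog by $(\xi,\zeta)$, and the controller may pay one unit to move every coordinate by one step. On a \emph{special} task, meaning $\chi=1$, it must also move the last coordinate by one step, free of charge.

Fix $0<\epsilon\le1$ and $0<\delta\le\epsilon/8$, and put $q=\epsilon\delta$. Under $P_\pm$, let $\sigma=\pm4q$. The three components of a task are independent, $\xi$ is uniform, and:
\[ \Pr[\chi=1]=q,\qquad \Pr[\zeta=\pm1]=(\epsilon^2\pm\sigma)/2 \]
Thus the last coordinate has mean $\sigma$, and for small $\epsilon$ it is much less noisy than the others.

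Suppose $N$ frames remain and $Q$ of them are special. Let $z$ be the current backlog plus all remaining disturbances. The minimum in (\ref{eq:H}) is then:
\begin{equation}\label{eq:V}
V(N,z,Q)=\min_{\lambda\in\Lambda}\left[N[\norm\lambda_1-1]^++Q|\lambda_L|-\lambda\cdot z\right]
\end{equation}

\subsection{The Informed Algorithm}

\begin{lem}\label{lem:informed}
Under $P_+$ and under $P_-$, for every horizon and initial backlog, there is an informed algorithm with regret at most $C(1+\epsilon^L/\delta)$.
\end{lem}
\begin{IEEEproof}
Consider a frame that is followed by $n$ further frames, $Q$ of them special. Define $z$ as above, and let $\overline z$ be its conditional mean given the past and the current task. We bound separately the decreases of $H$ caused by choosing $s$ and then $w$. Each is at most $C$, so we may assume $n\ge1$.

\emph{Choice of $s$.} By duality, $V(N,z,Q)$ is the value of the linear program:
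\begin{align*}
\text{Maximize: }&-\sum_{s\ne0}n_s-\Big\lVert z+\sum_sn_ss+v\mathbf e_L\Big\rVert_1\\
\text{Subject to: }&\sum_sn_s=N,\quad n_s\ge0,\quad|v|\le Q
\end{align*}
When the norm is written with slack variables, the constraint matrix depends only on $L$, and $(N,z,Q)$ enters only the right-hand side. We use the following theorem \cite{mangasarian-shiau}. If two solvable linear programs differ only in their right-hand sides, then every optimal solution of one is within a constant times that difference of an optimal solution of the other. The constant does not depend on the right-hand sides.

Following \cite{vera-banerjee}, solve the program with data $(n+1,\overline z,nq+\chi)$ and choose an $s$ with the largest $n_s$. This value is at least $(n+1)/(2^L+1)$. The true data are $(n+1,z,Q+\chi)$. By Hoeffding's inequality, except with probability $Ce^{-cn}$, the true program has an optimal solution with $n_s\ge1$. In that case the choice of $s$ does not decrease $H$.

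\emph{Choice of $w$.} This matters only if $\chi=1$. Choose $w=-1$ if $\overline z_L+s_L\ge0$, and $w=1$ otherwise. The two cases are symmetric, so consider the first. Put $x=z+s-\mathbf e_L$. The decrease of $H$ is:
\[ V(n,z+s,Q+1)-V(n,x,Q) \]
It is at most $|\lambda_L|-\lambda_L$, where $\lambda$ is a minimizer for $V(n,x,Q)$. A positive decrease thus requires $\lambda_L<0$. In that case, optimality of $\lambda$ in (\ref{eq:V}) has three consequences:
\begin{itemize}
\item Replacing $\lambda_L$ by $0$ shows that $-x_L\ge Q$.
\item If $|\lambda_l|=1$ for some $l<L$, the same replacement shows that $-x_L\ge n$.
\item Otherwise $|x_l|\le-x_L$ for all $l<L$. To see this, move $\lambda_L$ slightly toward $0$, and move $\lambda_l$ by the same amount in the direction of the sign of $x_l$. This does not increase $\norm\lambda_1$.
\end{itemize}
Let $\Delta=z_L-\overline z_L$. Then $-x_L\le1+|\Delta|$. The event $1+|\Delta|\ge n$ has probability at most $Ce^{-cn}$. Outside this event, a positive decrease requires:
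\begin{equation}\label{eq:thin}
Q\le1+|\Delta|,\qquad|x_l|\le1+|\Delta|\quad\forall l<L
\end{equation}
The $x_l$ for $l<L$ are independent shifted simple random walks of $n$ steps, and are independent of $(\Delta,Q)$. Given $(\Delta,Q)$, the second condition in (\ref{eq:thin}) therefore has probability at most $C((1+|\Delta|)/\sqrt n)^{L-1}$.

The variable $\Delta$ is a sum of bounded independent centered terms, with total variance at most $n\epsilon^2$. Bernstein's inequality gives:
\[ \expect{(1+|\Delta|)^{2L-2}}\le C(1+\epsilon\sqrt n)^{2L-2} \]
We also have $\Pr[Q\le1+|\Delta|]\le Ce^{-cn\delta^2}$. Indeed, $\delta^2\le q\le\epsilon^2$, so this is trivial when $nq<4$. When $nq\ge4$, the event implies $Q\le nq/2$ or $|\Delta|\ge nq/4$, and Bernstein's inequality applies to both. By the Cauchy--Schwarz inequality, (\ref{eq:thin}) has probability at most:
\[ C(n^{-1/2}+\epsilon)^{L-1}e^{-cn\delta^2} \]

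The current task is special with probability $q$. Summing over frames and using $L\ge2$, the regret is at most:
\begin{align*}
&C+Cq\sum_{n\ge1}(n^{-1/2}+\epsilon^{L-1})e^{-cn\delta^2}\\
&\qquad\le C+Cq(1/\delta+\epsilon^{L-1}/\delta^2)\le C(1+\epsilon^L/\delta)
\end{align*}
\end{IEEEproof}

\subsection{The Cost of Learning}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Let $c_1=10^{-5}$ and choose:
\begin{gather*}
m=\left\lceil\max\left[W,(G^2R^L)^{1/(L+1)}\right]\right\rceil\\
\delta=\sqrt{c_1/m},\qquad\epsilon=(G\delta)^{1/L}
\end{gather*}
Since $G^2\le m$, we have $\epsilon\le1$. The ratio $\epsilon/\delta\ge\delta^{-1/2}$ tends to infinity with $R$, uniformly in $G$ and $W$. So for large $R$ we have $\delta\le\epsilon/8$ and $mq=c_1\epsilon/\delta\ge40$. If the constant $c$ in the theorem is small, then $R\delta^2\ge5$, and in particular $m\le R$. Finally, $m^{L+1}\ge G^2R^L$ gives $q\sqrt R\le1$.

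Since $\epsilon^L/\delta=G$, part (a) is Lemma \ref{lem:informed}.

For part (b), let $z$ be the sum of all $R$ disturbances and let $Q$ be the number of special tasks. Define the events:
\[ \mathcal T=\{|z_l|\le Rq\;\;\forall l<L\},\qquad\mathcal D_\pm=\{\pm z_L-Q\ge Rq\} \]
The event $\mathcal T$ depends only on the $\xi$ components. Since $1\le Rq\le\sqrt R$, the usual bounds on binomial probabilities give $\Pr[\mathcal T]\ge c(q\sqrt R)^{L-1}$. Under $P_\pm$, the variable $\pm z_L-Q$ has mean $3Rq$ and variance at most $2R\epsilon^2$. So $\mathcal D_\pm$ fails with probability at most $1/(2R\delta^2)\le1/10$.

On $\mathcal T\cap\mathcal D_+$, put $t=z_L-Q$, so that $Rq\le t\le R$. The function minimized in $V(R,z,Q)$ is at least:
\[ R[\norm\lambda_1-1]^+-t\norm\lambda_1\ge-t \]
It equals $-t$ at $\lambda=\mathbf e_L$. Hence $H[0]=\sum_r\ell_r(\mathbf e_L)$, while $J\le\sum_r(u[r]-y_L[r])$. Comparing the sums term by term shows that $H[0]-J$ is at least twice the number of special tasks on which $w=1$. Likewise, on $\mathcal T\cap\mathcal D_-$ it is at least twice the number on which $w=-1$.

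Condition on values of all the $\xi$ components for which $\mathcal T$ holds. This does not change the distribution of the other components. By Chebyshev's inequality, the first $m$ frames contain at least $mq/2$ special tasks, except with probability $4/(mq)\le1/10$. Let $\mathcal B$ be the event that the learner chooses $w=1$ on at least half of the special tasks in these frames.

The event $\mathcal B$ depends on at most $W+m\le2m$ observed tasks. The relative entropy between $P_+$ and $P_-$ is at most their chi-squared divergence, which is at most $2(4q)^2/(\epsilon^2/4)=128\delta^2$. By Pinsker's inequality, the two distributions of these observations are within $\sqrt{128c_1}<1/10$ in total variation. So the probability of $\mathcal B$ under $P_+$ and that of its complement under $P_-$ sum to at least $9/10$.

Removing the four failure probabilities above leaves a sum of at least $1/2$. On the remaining events, $H[0]-J\ge mq/2$. The regrets under $P_+$ and $P_-$ therefore sum to at least:
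\begin{align*}
\frac{mq}4\Pr[\mathcal T]&\ge c\,\frac\epsilon\delta\,(\epsilon\delta\sqrt R)^{L-1}\\
&\ge c\,G\,(R/m)^{(L-1)/2}\ge c\Psi
\end{align*}
The last step uses the definition of $m$ and the fact that $m\le R$.
\end{IEEEproof}

\section{Conclusion}

For a per-frame objective with $L$ linearly penalized time average constraints, we have determined the worst-case cost of learning, up to logarithmic factors, in terms of the informed regret and the number of past samples. The cost is polylogarithmic for one constraint and can be polynomial for two or more.

Two questions remain open. First, the hard distributions in Theorem \ref{thm:lower} depend on the horizon. We have not shown that one distribution forces the same exponent for infinitely many horizons. Second, the converse also applies to the reward-per-unit-time objective of \cite{neely-renewal}, because its frames can be given unit length, but Theorem \ref{thm:upper} does not cover that objective when frame lengths vary.

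\section*{Appendix A --- Proof of Lemma \ref{lem:dominate}}

Let $\tilde\ell_i(p)$ be the maximum of (\ref{eq:rule}) for menu $i$. Up to the sign of its argument, it is the conjugate of a $(1/R)$-strongly convex function of $y$. So it is convex and differentiable, and its gradient $-y_i^p$ is $R$-Lipschitz in $p$. Also $\tilde\ell_i\ge\ell_i-L/(2R)$.

Put $a(\lambda)=\sum_i(u_i-\lambda\cdot y_i)$. The convex function $\sum_i\tilde\ell_i-a$ is at least $-L/2$. Let $p$ minimize it over $\Lambda$. By first-order optimality, its tangent at $p$ is also at least $-L/2$ on $\Lambda$. The tangent of $\tilde\ell_i$ at $p$ is:
\[ \lambda\mapsto u_i^p-\lambda\cdot y_i^p-\norm{y_i^p}^2/(2R) \]
Moving $p$ to the nearest point of $\mathcal N$ changes each tangent by at most $C/R$ on $\Lambda$. Summing over the $n\le R$ menus and dropping the nonpositive quadratic terms proves the lemma.

\section*{Appendix B --- Proof of Lemma \ref{lem:conc}}

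Each bound below is Bernstein's inequality with a union bound over $R^{O(L)}$ events. Recall that $\alpha\log R=1/K$.

a) The gaps lie in $[0,2(L+1)]$, so their variance is at most $C\rho_p(\lambda)$. For all $p,\lambda\in\mathcal N$, the deviation is thus at most:
\[ C\sqrt{n\rho_p(\lambda)\log R}+C\log R\le\alpha n\rho_p(\lambda)+\frac{C\log R}\alpha \]
The last term equals $C\Gamma/K$. The gaps are $2\sqrt L$-Lipschitz in $\lambda$, so extending to all of $\Lambda$ adds at most $C$. This proves the bound for large $K$. The gaps of the implemented options have the same mean, range, and Lipschitz constant.

b) Each coordinate of $M_p^{-1/2}(y_i^p-\overline y_p)$ has variance at most $1/m$ and magnitude at most $C/\Gamma$. Hence:
\begin{equation}\label{eq:mean}
\Big\lVert\sum_{i=1}^n(y_i^p-\overline y_p)\Big\rVert_p\le C\sqrt{\frac{n\log R}m}+\frac{C\log R}\Gamma
\end{equation}
For $n\le8\alpha m$, this is at most $C/\sqrt K\le1/4$.

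c) Multiplying (\ref{eq:mean}) by $m/n\le\alpha$ gives the bound on the mean. For the covariance, put $v_i=\sqrt m\,M_p^{-1/2}(y_i^p-\overline y_p)$, and let $\overline v$ be the sample mean of these vectors. The matrix $M_p^{-1/2}(\hat M_p-M_p)M_p^{-1/2}$ equals:
\[ \Big(\frac1n\sum_{i=1}^nv_iv_i^\top-\expect{v_1v_1^\top}\Big)-\overline v\,\overline v^\top \]
We have $\expect{v_1v_1^\top}\preceq I$ and $\norm{v_i}^2\le4Lm/\Gamma^2\le m$. Each entry of $v_iv_i^\top$ therefore has magnitude and second moment at most $m$. Each entry of the matrix in parentheses is then bounded in magnitude by:
\[ C\sqrt{\frac{m\log R}n}+\frac{Cm\log R}n\le\frac C{\sqrt K} \]
The bound on the mean gives $\norm{\overline v}^2\le1/16$. For large $K$ the whole matrix has operator norm at most $1/2$, which proves the claim.

\begin{thebibliography}{99}

\bibitem{neely-renewal}
M.~J. Neely. Dynamic optimization and learning for renewal systems. arXiv:1011.5942, 2010.

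\bibitem{neely-book}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{wei-neely}
X.~Wei and M.~J. Neely. Opportunistic scheduling over renewal systems: An empirical method. arXiv:1606.03463, 2016.

\bibitem{neely-fast}
M.~J. Neely. Fast learning for renewal optimization in online task scheduling. \emph{Journal of Machine Learning Research}, vol.~22, 2021.

\bibitem{neely-adaptive}
M.~J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

\bibitem{neely-utility}
M.~J. Neely. Adaptive utility optimization for stochastic renewal systems. arXiv:2610.14297, 2026.

\bibitem{arlotto-gurvich}
A.~Arlotto and I.~Gurvich. Uniformly bounded regret in the multisecretary problem. \emph{Stochastic Systems}, vol.~9, 2019.

\bibitem{bumpensanti-wang}
P.~Bumpensanti and H.~Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. \emph{Management Science}, vol.~66, 2020.

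\bibitem{vera-banerjee}
A.~Vera and S.~Banerjee. The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science}, vol.~67, 2021.

\bibitem{li-zhang}
M.~Li and J.~Zhang. A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895, 2026.

\bibitem{li-ye}
X.~Li and Y.~Ye. Online linear programming: Dual convergence, new algorithms, and regret bounds. \emph{Operations Research}, vol.~70, 2022.

\bibitem{jiang-ma-zhang}
J.~Jiang, W.~Ma, and J.~Zhang. Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996, 2022.

\bibitem{bkk}
O.~Besbes, Y.~Kanoria, and A.~Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078, 2022.

\bibitem{awy}
S.~Agrawal, Z.~Wang, and Y.~Ye. A dynamic near-optimal algorithm for online linear programming. \emph{Operations Research}, vol.~62, 2014.

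\bibitem{zhai}
A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probability Theory and Related Fields}, vol.~170, 2018.

\bibitem{mangasarian-shiau}
O.~L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. \emph{SIAM Journal on Control and Optimization}, vol.~25, 1987.

\end{thebibliography}
\end{document}
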